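# Fritz John Conditions for Nearly Lipschitz, Vector-Valued n-Set Functions

Claude

*Autonomous unpublished manuscript*

*Fritz John conditions are proved for weak local minima of vector-valued $n$-set functions on a finite atomless measure space. The data need only be Lipschitz up to a remainder that is negligible to first order at the minimizer. On a decomposable family of sets, finitely many continuous equality constraints are allowed and the conditions hold pointwise. On a convex family, a version with inequality constraints only is obtained, and it contains Lin's theorem for differentiable data.*

## 1. INTRODUCTION

Given a finite atomless measure space $(X,\Gamma,\mu)$, a family $\mathscr S\subset\Gamma^n$, and functions $F,G,H$ from $\Gamma^n$ to $\mathbb R^m,\mathbb R^p,\mathbb R^q$, we study the problem

$$\text{minimize } F(\Lambda)\quad\text{subject to}\quad \Lambda\in\mathscr S,\quad G(\Lambda)\leqq0,\quad H(\Lambda)=0. \tag{P}$$

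In [15], Morris introduced a derivative for functions of one set and derived multiplier rules from it. Corley [4] passed to $n$ sets, and Tanaka and Maruyama [17] to several objectives. In [12, Theorem 3], Lin proved the Fritz John conditions at a weak local minimum of (P) when $\mathscr S$ is convex, $q=0$, and $F,G$ are differentiable. Second order conditions are given in [3], and first order conditions based on a generalized Lyapunov theorem in [5]. Nondifferentiable set functions have been treated through subgradients under convexity or generalized convexity [10, 11]. We know of no multiplier rule for general Lipschitz set functions. On a closed convex subset of a Banach space, Ioffe [9] proved one with the small subdifferential of Michel and Penot [14]. Rules of that kind say nothing when applied directly to (P): the characteristic functions form a subset of $L_1$ whose contingent cone is $\{0\}$ at every point.

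In this paper we remove differentiability from Lin's theorem without assuming convexity of the functions. The data are only required to be *nearly Lipschitz* at the minimizer, which covers both locally Lipschitz functions and functions differentiable at that one point. The main result, Theorem 5, has two parts.

(a) If $\mathscr S$ is decomposable, for instance $\mathscr S=\Gamma^n$, and $H$ is continuous near the minimizer, the Fritz John conditions hold pointwise with a *mean gradient*, defined by averaging over random sets.

(b) If $\mathscr S$ is convex and $q=0$, they hold in integral form with an *upper gradient*.

Both gradients reduce to the derivative when it exists, so (b) contains Lin's theorem. Examples show that (a) fails for general convex families, that (b) fails with equality constraints, and that limits of Fréchet subgradients give no valid rule. For $q=0$ we also obtain a rule for an arbitrary family $\mathscr S$, with an additional term (Corollary 7).

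The tool behind (a) is a nonlinear, approximate form of Lyapunov's convexity theorem (Theorem 4). It draws on several earlier ideas. Averaging over independent random choices is Owen's multilinear extension [16], and extensions to ideal sets go back to Aumann and Shapley [1]. Concentration of Lipschitz functions was used for groups of measurable maps in [7] and for purifying mixed strategies in [2]. The continuous form of Lyapunov's theorem for vector measures is due to Fryszkowski [6]. Our use of Brouwer's theorem for equality constraints follows Halkin [8].

## 2. PRELIMINARY

We do not assume that $L_1(X,\Gamma,\mu)$ is separable. For vectors, $<$ and $\leqq$ are understood componentwise. Put $A=\{0,1\}^n$. We regard $\Lambda=(\Lambda_1,\dots,\Lambda_n)\in\Gamma^n$ as the map $x\mapsto\Lambda(x)=(\chi_{\Lambda_1}(x),\dots,\chi_{\Lambda_n}(x))\in A$, and write $\chi_\Lambda$ for the corresponding element of $L_\infty(X;\mathbb R^n)$. Tuples that agree a.e. are identified, and $\Gamma^n$ has the metric $d(\Lambda,\Lambda')=(\sum_i\mu(\Lambda_i\Delta\Lambda_i')^2)^{1/2}$.

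A *weight* is an integrable function $k\ge1$. Given a weight, put

$$\kappa(E)=\int_Ek\,d\mu,\qquad \rho(\Lambda,\Lambda')=\kappa\{x\mid\Lambda(x)\ne\Lambda'(x)\}.$$

Then $d\le\sqrt n\,\rho$, and $d$ and $\rho$ define the same topology.

We use Lyapunov's theorem in the following form [13]. If $z:X\to[0,1]$ is measurable and $g_1,\dots,g_l\in L_1$, there is $E\in\Gamma$ with $\int_Eg_j\,d\mu=\int zg_j\,d\mu$ for all $j$.

DEFINITION 2.1. A feasible point $\Omega$ of (P) is a *weak local minimum* if some neighborhood of $\Omega$ contains no feasible $\Lambda$ with $F(\Lambda)<F(\Omega)$.

DEFINITION 2.2. The family $\mathscr S$ is *convex* if the weak* closure of $\{\chi_\Lambda\mid\Lambda\in\mathscr S\}$ is convex. It is *decomposable* if, for $\Lambda,\Lambda'\in\mathscr S$ and $E\in\Gamma$, the tuple equal to $\Lambda$ on $E$ and to $\Lambda'$ off $E$ belongs to $\mathscr S$.

A family that is convex in the sense of [12] is convex in this sense, because Morris sequences converge weak* to convex combinations. The partitions of $X$ into $n$ sets and the nested $n$-tuples are examples of decomposable families.

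DEFINITION 2.3. A function $\varphi:\Gamma^n\to\mathbb R$ is *$k$-Lipschitz* if $|\varphi(\Lambda)-\varphi(\Lambda')|\le\rho(\Lambda,\Lambda')$ for all $\Lambda,\Lambda'$. It is *Lipschitz* if this holds for some weight $k$. It is *nearly Lipschitz at $\Omega$* if there are a weight $k$ and a $k$-Lipschitz function $\varphi_0$, called a *Lipschitz part* of $\varphi$, such that $\varphi_0(\Omega)=\varphi(\Omega)$ and

$$\varphi(\Lambda)=\varphi_0(\Lambda)+o(\rho(\Lambda,\Omega))\quad\text{as }\Lambda\to\Omega .$$

The weight may always be increased, so finitely many functions have a common weight. A function that is Lipschitz for $d$ near $\Omega$ is nearly Lipschitz at $\Omega$, since it agrees near $\Omega$ with a globally Lipschitz function. So is a function *differentiable* at $\Omega$ in the sense of [4, 12], that is, one satisfying

$$\varphi(\Lambda)=\varphi(\Omega)+\sum_{i=1}^n\int f^i(\chi_{\Lambda_i}-\chi_{\Omega_i})\,d\mu+o(d(\Lambda,\Omega)),\qquad f^i\in L_1. \tag{1}$$

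Here one takes $k=1+\sum_i|f^i|$.

Now fix $\Omega\in\Gamma^n$. Give $Z=\{(x,a)\in X\times A\mid a\ne\Omega(x)\}$ the product of $\mu$ and counting measure. Functions on $Z$ are extended by $0$ to the points $(x,\Omega(x))$. Let $\mathscr E$ be the space of real simple functions on $Z$, let $\mathscr E_+$ be its nonnegative cone, and put

$$\|v\|=\int_Zk|v|,\qquad\langle f,v\rangle=\int_Zfv,\qquad B=\Big\{v\in\mathscr E_+\ \Big|\ \sum_av(x,a)\le1\text{ for all }x\Big\}.$$

For $\Lambda\in\Gamma^n$, let $e_\Lambda\in B$ be the indicator of the part of the graph of $\Lambda$ that lies in $Z$. Thus

$$e_\Omega=0,\qquad\|e_\Lambda\|=\rho(\Lambda,\Omega),\qquad\langle f,e_\Lambda\rangle=\int_Xf(x,\Lambda(x))\,d\mu .$$

Each $v\in B$ determines a probability $\pi_v(x)$ on $A$, with mass $v(x,a)$ at $a\ne\Omega(x)$ and the remaining mass at $\Omega(x)$. Let $\beta(v)(x)\in[0,1]^n$ be its mean. The map $\beta$ is affine, and $\beta(e_\Lambda)=\chi_\Lambda$.

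Let $P$ be a finite measurable partition of $X$ on whose cells $\Omega$ and $v$ do not vary with $x$. We denote by $R_P(v)$ the random element of $\Gamma^n$ that is constant on each cell, its values on the cells being independent with the laws $\pi_v$. The finite measurable partitions are directed by refinement. Fix an ultrafilter $\mathscr U$ containing all tails of this directed set.

DEFINITION 2.4. The *mean extension* and the *upper extension* of a Lipschitz function $\varphi$ are defined for $v\in B$ by

$$\hat\varphi(v)=\lim_{P\to\mathscr U}\mathbb E\,\varphi(R_P(v)),\qquad \bar\varphi(v)=\limsup_{\chi_V\to\beta(v)}\varphi(V).$$

The upper limit is the infimum, over weak* neighborhoods $O$ of $\beta(v)$, of $\sup\{\varphi(V)\mid V\in\Gamma^n,\ \chi_V\in O\}$.

Both extensions are finite, since $\varphi$ is bounded and each $O$ contains some $\chi_V$ by Lyapunov's theorem. For $\psi:B\to\mathbb R$ and $v\in\mathscr E$ we use the following version of the Michel–Penot derivative:

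$$\psi^\diamond(v)=\sup_{w\in\mathscr E_+,\ w+v\in\mathscr E_+}\ \limsup_{t\downarrow0}\frac{\psi(t(w+v))-\psi(tw)}t. \tag{2}$$

DEFINITION 2.5. Let $\varphi$ be nearly Lipschitz at $\Omega$, with Lipschitz part $\varphi_0$. Its *mean gradient* and *upper gradient* at $\Omega$ are

$$\partial\varphi(\Omega)=\{f\in L_1(Z)\mid\langle f,v\rangle\le\hat\varphi_0^{\,\diamond}(v)\text{ for all }v\in\mathscr E\},$$

$$\partial^+\varphi(\Omega)=\{f\in L_1(Z)\mid\langle f,v\rangle\le\bar\varphi_0^{\,\diamond}(v)\text{ for all }v\in\mathscr E\}.$$

One may read $f(x,a)$ as the marginal cost of changing the value at $x$ from $\Omega(x)$ to $a$. The results below hold for every choice of $\mathscr U$, and in our examples the limit over partitions exists without it.

## 3. MAIN RESULTS

We begin with the properties of the extensions and gradients.

LEMMA 1. *Let $\varphi$ be $k$-Lipschitz and $v,v'\in B$.*

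(i) *$\operatorname{Var}\varphi(R_P(v))\le\kappa(X)\max_{C\in P}\kappa(C)$, and this bound tends to $0$ under refinement.*

(ii) *$\hat\varphi(e_\Lambda)=\varphi(\Lambda)$ and $|\hat\varphi(v)-\hat\varphi(v')|\le\|v-v'\|$. The map $\varphi\mapsto\hat\varphi$ is linear, and it sends $\rho(\cdot,\Omega)$ to $\|\cdot\|$.*

(iii) *$\bar\varphi(0)=\varphi(\Omega)$ and $|\bar\varphi(v)-\bar\varphi(v')|\le n\|v-v'\|$. Moreover $\limsup_{\chi_V\to\beta(v)}\rho(V,\Omega)\le n\|v\|$.*

*Proof.* (i) Reveal the values on the cells one at a time. Changing the value on $C$ changes $\varphi$ by at most $\kappa(C)$, so the corresponding martingale difference is bounded by $\kappa(C)$. These differences are orthogonal, hence the variance is at most $\sum_C\kappa(C)^2$. Since $\kappa$ is atomless, $\max_C\kappa(C)\to0$.

(ii) The total variation distance between $\pi_v(x)$ and $\pi_{v'}(x)$ is at most $\sum_a|v(x,a)-v'(x,a)|$. Coupling the two laws optimally on each cell gives $\mathbb E\rho(R_P(v),R_P(v'))\le\|v-v'\|$, which proves the estimate. The other assertions follow directly from the definition.

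(iii) For measurable $y:X\to[0,1]^n$ put

$$\Delta(y,\Lambda)=\sum_i\int k|y_i-\chi_{\Lambda_i}|\,d\mu=\sum_i\int k(1-2\chi_{\Lambda_i})(y_i-\chi_{\Lambda_i})\,d\mu .$$

This is weak* continuous in $y$, and $\rho(V,\Lambda)\le\Delta(\chi_V,\Lambda)$. Since $\Delta(\beta(v),\Omega)\le n\|v\|$, the last assertion follows. Taking $v=0$ gives the first.

Now let $y=\beta(v)$ and $y'=\beta(v')$. With the convention $0/0=0$, define $[0,1]$-valued functions

$$\gamma_i=\frac{(y_i'-y_i)^+}{1-y_i},\qquad\delta_i=\frac{(y_i-y_i')^+}{y_i},\qquad z_i(V)=(1-\delta_i)\chi_{V_i}+\gamma_i(1-\chi_{V_i}).$$

As $\chi_V\to y$ weak*, we have $z(V)\to y'$ weak* and

$$\Delta(z(V),V)=\sum_i\int k\big(\delta_i\chi_{V_i}+\gamma_i(1-\chi_{V_i})\big)d\mu\longrightarrow\sum_i\int k|y_i-y_i'|\,d\mu\le n\|v-v'\|.$$

Let $\varepsilon>0$, and let $O$ be a weak* neighborhood of $y'$ defined by finitely many integrable functions in each coordinate. We can choose $V$ with

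$$\varphi(V)\ge\bar\varphi(v)-\varepsilon,\qquad z(V)\in O,\qquad\Delta(z(V),V)\le n\|v-v'\|+\varepsilon .$$

By Lyapunov's theorem there is $V'$ such that $\chi_{V_i'}$ and $z_i(V)$ have the same integrals against those functions and against $k(1-2\chi_{V_i})$. Then $\chi_{V'}\in O$ and $\rho(V',V)\le\Delta(\chi_{V'},V)=\Delta(z(V),V)$. Hence $\bar\varphi(v')\ge\bar\varphi(v)-n\|v-v'\|$, and symmetry completes the proof. Q.E.D.

LEMMA 2. *Let $p_1,\dots,p_N$ be sublinear functions on $\mathscr E$ with $p_j\le c\|\cdot\|$. Let $\mathscr C\subset\mathscr E$ be a nonempty convex set on which $\sum_jp_j\ge0$. Then there are $f_j\in L_1(Z)$ such that $\langle f_j,\cdot\rangle\le p_j$ on $\mathscr E$ and $\langle\sum_jf_j,\cdot\rangle\ge0$ on $\mathscr C$.*

*Proof.* On $\mathscr E^N$ put

$$Q(v_1,\dots,v_N)=\inf\Big\{\sum_jp_j(v_j+z)\ \Big|\ z\in\mathbb R_+\mathscr C\Big\}.$$

This is finite because $p_j(v_j+z)\ge p_j(z)-p_j(-v_j)$, and sublinear because $\mathbb R_+\mathscr C$ is a convex cone. By the Hahn–Banach theorem it has a linear minorant $\sum_jL_j(v_j)$. Taking $z=0$ gives $L_j\le p_j$. For $z\in\mathscr C$ we have $\sum_jL_j(-z)\le Q(-z,\dots,-z)\le0$. Finally, $|L_j|\le c\|\cdot\|$, so $L_j=\langle f_j,\cdot\rangle$ with $|f_j|\le ck$. Q.E.D.

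LEMMA 3. *Let $\varphi,\varphi'$ be nearly Lipschitz at $\Omega$.*

(i) *The functions $\hat\varphi_0^{\,\diamond}$ and $\bar\varphi_0^{\,\diamond}$ are sublinear, bounded by a multiple of $\|\cdot\|$, and independent of the Lipschitz part chosen. Both gradients are nonempty.*

(ii) *$\partial(c\varphi)(\Omega)=c\,\partial\varphi(\Omega)$ for $c\in\mathbb R$, and $\partial(\varphi+\varphi')(\Omega)\subset\partial\varphi(\Omega)+\partial\varphi'(\Omega)$.*

(iii) *If $\varphi$ satisfies* (1), *then $\partial\varphi(\Omega)=\partial^+\varphi(\Omega)=\{f_*\}$, where*

$$f_*(x,a)=\sum_if^i(x)(a_i-\chi_{\Omega_i}(x)).$$

*Proof.* (i) Let $\psi$ be either extension of $\varphi_0$. By Lemma 1 it has a Lipschitz constant $c$ on $B$. Clearly $\psi^\diamond$ is positively homogeneous and $|\psi^\diamond|\le c\|\cdot\|$.

For subadditivity, let $w$ and $w+v_1+v_2$ lie in $\mathscr E_+$. For an integer $L\ge1$ put

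$$w_i=w+\frac{|v_1|}L+\frac iL(v_1+v_2),\qquad0\le i\le L.$$

All $w_i$ and $w_i+v_1/L$ lie in $\mathscr E_+$. Telescoping along the steps $w_i\to w_i+v_1/L\to w_{i+1}$ gives

$$\limsup_{t\downarrow0}\frac{\psi(tw_L)-\psi(tw_0)}t\le\psi^\diamond(v_1)+\psi^\diamond(v_2).$$

Replacing $w_0,w_L$ by $w,\ w+v_1+v_2$ changes the quotient by at most $2c\|v_1\|/L$. Letting $L\to\infty$ proves subadditivity. Lemma 2 with $N=1$ and $\mathscr C=\{0\}$ shows that the gradients are nonempty.

Let $\varphi_0,\varphi_1$ be two Lipschitz parts, with a common weight. Their difference is bounded and is $o(\rho(\cdot,\Omega))$. So for each $\varepsilon>0$ there is $c_\varepsilon$ with

$$|\varphi_0-\varphi_1|\le\varepsilon\rho(\cdot,\Omega)+c_\varepsilon\rho(\cdot,\Omega)^2.$$

By Lemma 1, their extensions of either kind differ at $tw\in B$ by at most $\varepsilon nt\|w\|+c_\varepsilon n^2t^2\|w\|^2$. The difference is therefore $o(t)$ on every ray and does not affect (2).

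(ii) Substituting $w+v$ for $w$ in (2) gives $(-\psi)^\diamond(v)=\psi^\diamond(-v)$. Together with linearity of the mean extension, this proves the first assertion. For the second, let $\psi,\psi'$ be the mean extensions of the Lipschitz parts, and let $f\in\partial(\varphi+\varphi')(\Omega)$. Then $\langle f,\cdot\rangle\le\psi^\diamond+\psi'^{\,\diamond}$. Apply Lemma 2 to $\psi^\diamond$, $\psi'^{\,\diamond}$, $-\langle f,\cdot\rangle$ with $\mathscr C=\mathscr E$.

(iii) Take for $\varphi_0$ the affine part of (1). Both of its extensions equal $\varphi(\Omega)+\langle f_*,v\rangle$. Q.E.D.

The next theorem is the form of Lyapunov's theorem that we need. It shows that the mean extensions of finitely many Lipschitz functions are approximately realized by the same sets, and that these sets can be chosen continuously.

THEOREM 4. *Let $\mathscr S$ be decomposable and $\Omega,\Lambda^1,\dots,\Lambda^s\in\mathscr S$. Put $T=\{\alpha\in\mathbb R^s_+\mid\sum_r\alpha_r\le1\}$ and $v_\alpha=\sum_r\alpha_re_{\Lambda^r}$. For Lipschitz functions $\varphi_1,\dots,\varphi_N$ and $\varepsilon>0$, there is a continuous map $V:T\to\mathscr S$ such that*

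$$|\varphi_j(V(\alpha))-\hat\varphi_j(v_\alpha)|<\varepsilon\qquad\text{for all }\alpha\in T,\ 1\le j\le N.$$

*Proof.* Take a common weight and an integer $L$ with $3s\kappa(X)/L<\varepsilon/2$. Put

$$T_L=\{\alpha\in T\mid L\alpha\in\mathbb Z^s\},\qquad b_0(\alpha)=0,\qquad b_r(\alpha)=\alpha_1+\dots+\alpha_r.$$

Since $\mu$ is atomless, there is a measurable $\xi:X\to[0,1)$ all of whose level sets are null.

Let $P$ be a partition on whose cells $\Omega,\Lambda^1,\dots,\Lambda^s$ are constant. Give the cells independent labels, uniformly distributed on $\{0,\dots,L-1\}$, and let $X_i$ be the union of the cells labelled $i$. Put $\eta=(i+\xi)/L$ on $X_i$, and define

$$V(\alpha)(x)=\begin{cases}\Lambda^r(x)&\text{if }b_{r-1}(\alpha)\le\eta(x)<b_r(\alpha),\\ \Omega(x)&\text{if }\eta(x)\ge b_s(\alpha).\end{cases}$$

For every outcome, $V(\alpha)\in\mathscr S$ by decomposability. The map $V$ is continuous by dominated convergence, because the level sets of $\eta$ are null.

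For $\alpha\in T_L$, the random tuple $V(\alpha)$ has the law of $R_P(v_\alpha)$. Also, $\kappa(X_i)$ has mean $\kappa(X)/L$ and variance at most $\kappa(X)\max_C\kappa(C)$. The set $T_L$ is finite, so there are partitions $P$ with $\max_C\kappa(C)$ arbitrarily small for which

$$|\mathbb E\varphi_j(R_P(v_\alpha))-\hat\varphi_j(v_\alpha)|<\varepsilon/4\qquad\text{for all }j\text{ and all }\alpha\in T_L.$$

By Lemma 1(i) and Chebyshev's inequality, for some such $P$ and some outcome we have

$$|\varphi_j(V(\alpha))-\hat\varphi_j(v_\alpha)|<\varepsilon/2\quad(\alpha\in T_L,\ j\le N),\qquad\kappa(X_i)\le2\kappa(X)/L\quad(i<L). \tag{3}$$

Fix this outcome. Given $\alpha\in T$, define $\alpha'\in T_L$ by $b_r(\alpha')=\lfloor Lb_r(\alpha)\rfloor/L$. The tuples $V(\alpha)$ and $V(\alpha')$ can differ only where $b_r(\alpha')\le\eta<b_r(\alpha)$ for some $r$, hence only on at most $s$ of the sets $X_i$. Also $|\alpha_r-\alpha_r'|\le1/L$. Therefore

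$$\rho(V(\alpha),V(\alpha'))\le2s\kappa(X)/L,\qquad\|v_\alpha-v_{\alpha'}\|\le s\kappa(X)/L.$$

The conclusion follows from (3) at $\alpha'$ and Lemma 1(ii). Q.E.D.

We can now prove the multiplier rule.

THEOREM 5. *Let $\Omega$ be a weak local minimum of* (P), *and let the components of $F,G,H$ be nearly Lipschitz at $\Omega$. Assume one of the following.*

(a) *$\mathscr S$ is decomposable and $H$ is continuous on a neighborhood of $\Omega$. In this case put $\partial^*=\partial$.*

(b) *$\mathscr S$ is convex and $q=0$. In this case put $\partial^*=\partial^+$.*

*Then there are a nonzero $(\lambda,u,\nu)\in\mathbb R^m_+\times\mathbb R^p_+\times\mathbb R^q$ and elements $f_j\in\partial^*F_j(\Omega)$, $g_j\in\partial^*G_j(\Omega)$, $h_j\in\partial^*H_j(\Omega)$ such that $u\cdot G(\Omega)=0$ and the function*

$$\mathcal L=\sum_{j=1}^m\lambda_jf_j+\sum_{j=1}^pu_jg_j+\sum_{j=1}^q\nu_jh_j$$

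*satisfies*

$$\int_X\mathcal L(x,\Lambda(x))\,d\mu\ge0\qquad\text{for all }\Lambda\in\mathscr S. \tag{4}$$

*In case* (a) *one can arrange that $\mathcal L\in\partial(\lambda\cdot F+u\cdot G+\nu\cdot H)(\Omega)$, and for each $\Lambda\in\mathscr S$ one has $\mathcal L(x,\Lambda(x))\ge0$ a.e.*

*Proof.* Nearly Lipschitz functions are continuous at $\Omega$. We may therefore discard the constraints with $G_j(\Omega)<0$ and give them zero multipliers. After subtracting $F(\Omega)$ from $F$, the map $\Phi=(F,G,H)$ satisfies $\Phi(\Omega)=0$. Let $N=m+p+q$, and let $\varphi_1,\dots,\varphi_N$ be Lipschitz parts of the components $\Phi_1,\dots,\Phi_N$, with a common weight. Let $\mathscr C$ be the convex hull of $\{e_\Lambda\mid\Lambda\in\mathscr S\}$. Then $0\in\mathscr C\subset B$, and $\|v\|\le\kappa(X)$ on $\mathscr C$.

*Case* (a). Put

$$M=\mathbb R^{m+p}_+\times\mathbb R^q,\qquad D=\{\ell\in M\mid|\ell|\le1\},\qquad D_1=\{\ell\in M\mid|\ell|=1\},$$

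where $|\cdot|$ is the Euclidean norm. Write $\hat\Phi=(\hat\varphi_1,\dots,\hat\varphi_N)$ and $J(\ell,v)=(\ell\cdot\hat\Phi)^\diamond(v)$. The function $J$ is sublinear in $v$, and $|J(\ell,v)-J(\ell',v)|\le\sum_j|\ell_j-\ell_j'|\,\|v\|$. We claim that

$$\text{there is }\ell\in D_1\text{ with }J(\ell,v)\ge0\text{ for all }v\in\mathscr C. \tag{5}$$

Suppose not. Then the open sets $\{\ell\in D_1\mid J(\ell,v)<0\}$, $v\in\mathscr C$, cover the compact set $D_1$. Choose a finite subcover, given by $v_1,\dots,v_l$, and a subordinate partition of unity $\theta_1,\dots,\theta_l$. By convexity of $J(\ell,\cdot)$, the element $v(\ell)=\sum_i\theta_i(\ell)v_i$ satisfies $J(\ell,v(\ell))<0$ on $D_1$.

All the $v_i$ are convex combinations of finitely many $e_{\Lambda^1},\dots,e_{\Lambda^s}$ with $\Lambda^r\in\mathscr S$. Thus, in the notation of Theorem 4, $v(\ell)=v_{\alpha(\ell)}$ for a continuous map $\alpha:D_1\to T$. Extend $\alpha$ continuously to $D$ by $\alpha(\tau\ell)=\tau\alpha(\ell)$, $0\le\tau\le1$, and put $v(\ell)=v_{\alpha(\ell)}$ on $D$.

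By Lemma 1(ii), the functions $\ell\mapsto\ell\cdot\hat\Phi(tv(\ell))/t$, $0<t\le1$, are equicontinuous on $D_1$. Taking $w=0$ in (2) shows that their upper limit as $t\downarrow0$ is negative at every point of $D_1$. By compactness there are $c>0$ and $t_0\in(0,1]$ such that

$$\ell\cdot\hat\Phi(tv(\ell))\le-ct\qquad(\ell\in D_1,\ 0<t<t_0). \tag{6}$$

Put $\varepsilon=\min\{1,c/(4N)\}$. Fix $t\in(0,t_0)$ so small that, on the ball $\rho(\cdot,\Omega)\le(\kappa(X)+1)t$, the function $H$ is continuous, $|\Phi_j-\varphi_j|\le\varepsilon t$ for all $j$, and no feasible point has $F<0$.

Apply Theorem 4 to $\varphi_1,\dots,\varphi_N$ and $\rho(\cdot,\Omega)$, with tolerance $\varepsilon t$. The tuple $\Lambda_\ell=V(t\alpha(\ell))\in\mathscr S$ depends continuously on $\ell\in D$. It lies in the ball just chosen, because $\rho(\Lambda_\ell,\Omega)\le t\|v(\ell)\|+\varepsilon t$. Hence

$$Y_j(\ell)=\begin{cases}\varphi_j(\Lambda_\ell)+2\varepsilon t,&j\le m+p,\\ \Phi_j(\Lambda_\ell),&j>m+p,\end{cases}$$

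defines a continuous map $Y:D\to\mathbb R^N$ with $|Y_j(\ell)-\hat\varphi_j(tv(\ell))|\le3\varepsilon t$. By (6),

$$\ell\cdot Y(\ell)\le-ct+3N\varepsilon t<0\qquad(\ell\in D_1). \tag{7}$$

Let $\Pi$ be the metric projection onto $D$. By Brouwer's theorem, $\ell\mapsto\Pi(\ell+Y(\ell))$ has a fixed point $\ell^*\in D$. Thus

$$Y(\ell^*)\cdot(\ell-\ell^*)\le0\qquad\text{for all }\ell\in D.$$

The choice $\ell=0$, together with (7), shows that $|\ell^*|<1$. For any $z\in M$ we may therefore take $\ell=\ell^*+\tau z$ with $\tau>0$ small, and we get $Y(\ell^*)\cdot z\le0$. It follows that $Y_j(\ell^*)\le0$ for $j\le m+p$ and $Y_j(\ell^*)=0$ for $j>m+p$. Consequently

$$H(\Lambda_{\ell^*})=0,\qquad\Phi_j(\Lambda_{\ell^*})\le\varphi_j(\Lambda_{\ell^*})+\varepsilon t\le-\varepsilon t\quad(j\le m+p).$$

So $\Lambda_{\ell^*}$ is feasible and $F(\Lambda_{\ell^*})<0$, contrary to the choice of $t$. This proves (5).

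Write the vector in (5) as $\ell=(\lambda,u,\nu)$. Since $\ell\cdot\hat\Phi$ is the mean extension of a Lipschitz part of $\ell\cdot\Phi$, Lemma 2 gives $\mathcal L\in\partial(\ell\cdot\Phi)(\Omega)$ with $\langle\mathcal L,\cdot\rangle\ge0$ on $\mathscr C$. This yields (4), and Lemma 3(ii) splits $\mathcal L$ as stated. For the pointwise inequality, apply (4) to the tuple that equals $\Lambda$ where $\mathcal L(x,\Lambda(x))<0$ and equals $\Omega$ elsewhere.

*Case* (b). We first show that no $v\in\mathscr C$ has $\bar\varphi_j^{\,\diamond}(v)<0$ for all $j$. Otherwise there is $c>0$ with $\bar\varphi_j(tv)<-ct$ for all $j$ and all small $t>0$. Now $\beta(tv)$ is a convex combination of functions $\chi_\Lambda$ with $\Lambda\in\mathscr S$, so it lies in their weak* closure. By the definition of $\bar\varphi_j$ and Lemma 1(iii), there is $V_t\in\mathscr S$ with

$$\varphi_j(V_t)<-ct\quad(1\le j\le N),\qquad\rho(V_t,\Omega)\le(n\kappa(X)+1)t.$$

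Then $\Phi(V_t)<0$ for small $t$, while $V_t\to\Omega$. This contradicts the minimality of $\Omega$.

The convex set

$$\{y\in\mathbb R^N\mid\text{for some }v\in\mathscr C,\ y_j>\bar\varphi_j^{\,\diamond}(v)\text{ for all }j\}$$

therefore misses the origin. It is stable under addition of $\mathbb R^N_+$, so separation gives a nonzero $\ell=(\lambda,u)\geqq0$ with $\sum_j\ell_j\bar\varphi_j^{\,\diamond}\ge0$ on $\mathscr C$. Apply Lemma 2 to the functions $\ell_j\bar\varphi_j^{\,\diamond}$. If $\ell_j>0$, divide the resulting $j$th function by $\ell_j$. If $\ell_j=0$, that function is zero, and we choose any element of $\partial^+\Phi_j(\Omega)$. This gives (4). Q.E.D.

*Remark.* Suppose that $F$ and $G$ are defined on a convex family $\mathscr S$ and differentiable at $\Omega$, as in [12]. Extend them to $\Gamma^n$ by the affine parts of their expansions. By Lemma 3(iii), Theorem 5(b) then gives Theorem 3 of [12].

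Under a regularity condition the objective has a nonzero multiplier.

THEOREM 6. *In Theorem 5, assume further that the following hold for every choice of $g_j\in\partial^*G_j(\Omega)$ and $h_j\in\partial^*H_j(\Omega)$.*

(i) *The set $\{(\langle h_j,e_\Lambda\rangle)_{j\le q}\mid\Lambda\in\mathscr S\}$ is a neighborhood of $0$ in $\mathbb R^q$.*

(ii) *Some $\Lambda^0\in\mathscr S$ satisfies $\langle h_j,e_{\Lambda^0}\rangle=0$ for $j\le q$ and $G_j(\Omega)+\langle g_j,e_{\Lambda^0}\rangle<0$ for $j\le p$.*

*Then $\lambda\ne0$.*

*Proof.* Suppose that $\lambda=0$. By (4) at $\Lambda^0$ and $u\cdot G(\Omega)=0$, we have $\sum_ju_j(G_j(\Omega)+\langle g_j,e_{\Lambda^0}\rangle)\ge0$. Hence $u=0$. Then (4) and (i) give $\nu=0$, a contradiction. Q.E.D.

For differentiable data and $q=0$, this hypothesis is the one in [12, Theorem 4]. When $q=0$, the assumptions on $\mathscr S$ in Theorem 5 can be exchanged for one more term.

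COROLLARY 7. *Let $q=0$, let $\mathscr S$ be arbitrary, and let $\Omega$ be a weak local minimum of* (P). *Suppose that the components of $F,G$ are nearly Lipschitz at $\Omega$ with the common weight $k$, and put $\delta(\Lambda)=\inf_{V\in\mathscr S}\rho(\Lambda,V)$. Then there are $(\lambda,u)\geqq0$ with $\sum_j\lambda_j+\sum_ju_j=1$ and $u\cdot G(\Omega)=0$, and elements $f_j\in\partial F_j(\Omega)$, $g_j\in\partial G_j(\Omega)$, $\zeta\in\partial\delta(\Omega)$, such that*

$$\sum_j\lambda_jf_j+\sum_ju_jg_j+\zeta\ge0\quad\text{a.e. on }Z.$$

*Proof.* Normalize the data as in the proof of Theorem 5, and put $\Theta=\max_j\varphi_j$. This function is $k$-Lipschitz, and minimality gives $\Theta(V)\ge-o(\rho(V,\Omega))$ for $V\in\mathscr S$. Since $\Omega\in\mathscr S$, the infimum defining $\delta(\Lambda)$ may be restricted to those $V$ with $\rho(V,\Omega)\le2\rho(\Lambda,\Omega)$. As $\Theta(\Lambda)+\rho(\Lambda,V)\ge\Theta(V)$, the function $r=\max\{0,-\Theta-\delta\}$ is $o(\rho(\cdot,\Omega))$.

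The functions $\varphi_j+\delta+r$ thus have Lipschitz parts $\varphi_j+\delta$. They vanish at $\Omega$ and are never all negative, so $\Omega$ is a weak minimum for them on $\Gamma^n$. Apply Theorem 5(a) to this unconstrained problem, normalize the multipliers, and use Lemma 3(ii). Q.E.D.

We end with three examples. In each, $n=1$ and $\mu$ is Lebesgue measure. We identify $Z$ with $X$ and write $\sigma=1-2\chi_\Omega$, so that $\beta(v)=\chi_\Omega+\sigma v$.

EXAMPLE 1 (a nonsmooth equality constraint). Let $X=[0,1]^2$ and $(Iy)(x_1)=\int_0^1y(x_1,x_2)\,dx_2$. For $b\in L_1[0,1]$, the function $\varphi(\Lambda)=\|I\chi_\Lambda-b\|_{L_1}$ is Lipschitz. If $P$ refines a grid of side $\varepsilon$, then $(I\chi_{R_P(v)})(x_1)$ has variance at most $\varepsilon$ for a.e. $x_1$. Hence $\hat\varphi(v)=\|I\beta(v)-b\|_{L_1}$.

By (2), $\hat\varphi^{\,\diamond}(v)$ is at most the directional derivative of the convex function $y\mapsto\|Iy-b\|_{L_1}$ at $\chi_\Omega$ in the direction $\sigma v$. So every element of $\partial\varphi(\Omega)$ has the form $\sigma(x)s(x_1)$, where $|s|\le1$ and $s=\operatorname{sgn}(I\chi_\Omega-b)$ wherever $I\chi_\Omega\ne b$.

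Suppose that $c\in L_1(X)$ and that $\Omega$ locally minimizes $\int_\Lambda c\,d\mu$ subject to $\varphi(\Lambda)=\gamma$. Theorem 5(a) gives such an $s$ and $(\lambda,\nu)\ne0$, $\lambda\ge0$, with

$$\lambda c(x)+\nu s(x_1)\le0\ \text{ a.e. on }\Omega,\qquad\lambda c(x)+\nu s(x_1)\ge0\ \text{ a.e. off }\Omega .$$

EXAMPLE 2 (comparison of the gradients). Let $X=\mathbb R/\mathbb Z$, $x'=x+\frac12$, and

$$\varphi(\Lambda)=\int|\chi_\Lambda(x)-\chi_\Lambda(x')|\,dx.$$

This function is Lipschitz. For $E\subset[0,\frac12)$ and $E'=E+\frac12$,

$$\varphi(\Omega\Delta E)=\varphi(\Omega\Delta E')=\varphi(\Omega)+2\int_E\sigma(x)\sigma(x')\,dx,\qquad\varphi(\Omega\Delta(E\cup E'))=\varphi(\Omega). \tag{8}$$

Taking small sets $E$ on which $\sigma(x)\sigma(x')$ is constant shows that $\varphi$ is differentiable at no $\Omega$. On the other hand, $x$ and $x'$ lie in different cells of every sufficiently fine partition. So, with $y=\beta(v)$,

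$$\hat\varphi(v)=\int\big(y(x)+y(x')-2y(x)y(x')\big)dx,\qquad\partial\varphi(\Omega)=\{2\sigma(x)\sigma(x')\}.$$

The mean gradient is thus a single function at every $\Omega$. We draw three conclusions.

(i) *The mean gradient cannot be used in case* (b). The family $\{\Lambda\mid\Lambda=\Lambda+\frac12\}$ is convex, and $\emptyset$ minimizes $-\varphi$ on it. But $\partial(-\varphi)(\emptyset)=\{-2\}$, so (4) fails at $\Lambda=X$.

(ii) *Case* (a) *can exclude points that case* (b) *accepts.* On $\mathscr S=\Gamma$, the same formula shows by (a) that $\emptyset$ is not a local minimum of $-\varphi$. The upper extension of $-\varphi$, based at $\Omega=\emptyset$, is nonpositive and vanishes at constants. Taking $w=\sup|v|-v$ in (2) gives $0\in\partial^+(-\varphi)(\emptyset)$, so the condition in (b) is satisfied.

(iii) *Limits of Fréchet subgradients do not give a multiplier rule.* Call $g\in L_1$ a Fréchet subgradient of $\varphi$ at $\Omega$ if

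$$\varphi(\Lambda)\ge\varphi(\Omega)+\int g(\chi_\Lambda-\chi_\Omega)\,d\mu-o(d(\Lambda,\Omega)).$$

By (8), $f=\sigma g$ then satisfies $f(x)+f(x')\le0$ a.e., and $f\le-2$ a.e. where $\sigma(x)\sigma(x')=-1$. Hence $\int\sigma g\,d\mu\le-2\varphi(\Omega)$. In the same way, every Fréchet subgradient of $-\varphi$ satisfies $\int\sigma g\,d\mu\le-2(1-\varphi(\Omega))$. Weakly convergent sequences in $L_1$ are uniformly integrable, so both inequalities persist for weak limits of subgradients taken along sequences converging to $\Omega$.

Now $\Omega=[0,\frac14)$ is a weak minimum of $(\varphi,-\varphi)$ on $\Gamma$, and $\varphi(\Omega)=\frac12$. All these limits therefore satisfy $\int g(\chi_{X\setminus\Omega}-\chi_\Omega)\,d\mu\le-1$. No nontrivial nonnegative combination of them satisfies the Fritz John inequality at $\Lambda=X\setminus\Omega$.

EXAMPLE 3 (equality constraints cannot be allowed in case (b)). Let $X=[0,2)$, and let $\mathscr S$ be the convex family of finite unions of intervals with rational endpoints. Put

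$$F(\Lambda)=-\mu(\Lambda),\qquad H(\Lambda)=\mu(\Lambda\cap[0,1))-\sqrt2\,\mu(\Lambda\cap[1,2)).$$

The only feasible point is $\emptyset$. Inequality (4) at $[0,1)$ and at $[1,2)$ reads $\nu-\lambda\ge0$ and $-\lambda-\sqrt2\,\nu\ge0$. With $\lambda\ge0$, this forces $\lambda=\nu=0$.
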